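# A Rounding Proof of Local Correctness for Quadratic-Penalty Relaxations of Binary Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary linear program can be relaxed by moving its constraints into a quadratic penalty and optimizing over the unit box. Huang, Sun, Huang, Alkhouri and Wang gave three conditions on the penalty under which, for large penalty weights, all local minimizers are binary and feasible on the variables that carry objective weight. We give a shorter proof of their theorem with the same explicit threshold. For binarity, we round the point down once and use the fact that a local minimum of a one-variable quadratic is global. No Hessian or interaction graph is needed. The proof also shows that the integrality condition can be dropped if only a finite threshold is sought.

## 1 Introduction

Quadratic unconstrained binary optimization (QUBO) expresses the constraints of a discrete problem through a quadratic penalty. Replacing $\{0,1\}^N$ by $[0,1]^N$ makes gradient methods available, but it can create fractional or infeasible local minimizers.

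Huang et al. (2026, Theorem 2.8) exclude both defects on the *core* variables, those with nonzero objective weight. They require a large penalty weight and a penalty that has no squares of core variables, has integer coefficients, and decreases at a uniform rate in some admissible direction whenever the core is binary but infeasible. Feasibility follows from binarity by one inequality, so the substance of the theorem is binarity.

**Central question.** *Can a fractional core coordinate be excluded without analyzing how it interacts with the other fractional coordinates?*

**Why one coordinate is insufficient.** The objective is affine in each core variable, so a nonzero slope at a fractional core coordinate would settle the matter. However, that slope depends on the other coordinates, and it can vanish when they are fractional too (Section 3.1). Huang et al. therefore first prove an interior independence lemma. It uses the second-order necessary condition and the determinant of a $2\times2$ Hessian block to show that all neighbors of a fractional core variable in the penalty's interaction graph are binary.

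**Our approach.** We read the slope at the rounded point $\lfloor z\rfloor$ instead of at the local minimizer $z$. There all coordinates are binary by construction, and the slope cannot vanish. Following it far enough, outside the box if necessary, gives a point $p$ with a smaller value than $z$. On the line through $z$ and $p$, the objective is then a quadratic with a local minimum that is not global, which is impossible.

**Contributions.**

- **A shorter proof.** The independence lemma is eliminated, and no lemma replaces it. Appendices A and B contain the whole proof, which relies on no cited result.
- **One condition fewer.** With real coefficients, fractional cores occur at local minimizers for only finitely many penalty weights.

### 1.1 Related studies

The closest work is Huang et al. (2026), whose proof is the only earlier one we know of the general theorem. Two of our steps are theirs: the observation that a small nonzero objective weight cannot cancel an integer multiple of the penalty weight, and the feasibility inequality. Our contribution is the comparison with a line through the rounded point.

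Rosenberg (1972) showed that multilinear polynomials attain their minimum over the box at a vertex. The same coordinatewise rounding applies to quadratic variables with nonpositive diagonal coefficient (see Khajavirad, 2026, Lemma 1). These results produce *some global* minimizer with binary coordinates, whereas the theorem here concerns *every local* minimizer. Restricting a quadratic program to a face is a standard device (see Vavasis, 1990), and it is a textbook fact that unconstrained local minima of quadratics are global. Hager and Hungerford (2014) give first- and second-order optimality conditions in terms of the edges of a polyhedron.

Local optima of particular relaxations have been studied for independent sets (Mahdavi Pajouh et al., 2013) and for MaxCut with a small linear bias (Sun et al., 2026). Banerjee et al. (2026) obtain binary local minimizers for Ising problems by adding a term that is strictly concave in each coordinate. In the present setting, the curvature along each core coordinate is zero.

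## 2 Main Theory: Local Correctness by Rounding

### 2.1 Problem Setting

We minimize over $[0,1]^N$ the polynomial

$$
f(z)=w^\top z+\gamma V(z),\qquad V(z)=\sum_{i\le j}Q_{ij}z_iz_j+\sum_i b_iz_i+\mathrm{const},
$$

which is defined on all of $\mathbb R^N$. We write $Q_{ji}=Q_{ij}$. The core index set is $\mathcal C=\{i:w_i\ne0\}$, the *core* of $z$ is $z_{\mathcal C}$, and $\mathcal F\subseteq\{0,1\}^{\mathcal C}$ is the set of feasible cores.

A point $z$ of the box is a *local minimizer* if $f(z')\ge f(z)$ for all nearby $z'$ in the box. Strictness is not required. In particular, this covers the box-local minimizers of Huang et al. The tangent cone at $z$ is

$$
T(z)=\{d\in\mathbb R^N:\ d_j\ge0\text{ if }z_j=0,\quad d_j\le0\text{ if }z_j=1\}.
$$

The conditions of Huang et al. are as follows.

**(C1) Diagonal-free core.** $Q_{ii}=0$ for all $i\in\mathcal C$.

**(C2) Integrality.** All $Q_{ij}$ and $b_i$ are integers.

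**(C3) Local repairability.** There are $\delta>0$ and a bounded set $\mathcal D\subseteq\mathbb R^N$ with the following property. Whenever $z\in[0,1]^N$ and $z_{\mathcal C}\in\{0,1\}^{\mathcal C}\setminus\mathcal F$, some $d\in\mathcal D\cap T(z)$ satisfies $\langle\nabla V(z),d\rangle\le-\delta$.

Let $L$ be the supremum of $\langle w,d\rangle$ over all $z$ as in (C3) and all $d\in\mathcal D\cap T(z)$, with $\sup\emptyset=-\infty$. Since $\mathcal D$ is bounded, $L<\infty$.

### 2.2 Binarity via Rounding

We begin with the binarity statement of Huang et al. (2026, Theorem 2.5).

**Theorem 2.1 (Core binarity).** *Assume (C1) and (C2). If $|\gamma|>\|w\|_\infty$, then every local minimizer of $f$ over $[0,1]^N$ has a binary core.*

### 2.3 The Unified Criterion

Adding (C3) gives their main theorem. We state it with the threshold supplied by their Theorems 2.5 and 2.7.

**Theorem 2.2 (Local correctness).** *Assume (C1)–(C3). If*

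$$
\gamma>\max\{\|w\|_\infty,\ L/\delta\},
$$

*then every local minimizer $z$ of $f$ over $[0,1]^N$ satisfies $z_{\mathcal C}\in\mathcal F$.*

Integrality serves only to give the threshold this simple form.

**Proposition 2.3 (Real coefficients).** *Assume (C1). For all but finitely many $\gamma\in\mathbb R$, every local minimizer has a binary core. If (C3) also holds, then for all sufficiently large $\gamma$, every local minimizer has its core in $\mathcal F$.*

## 3 Examples

These examples illustrate the argument and are not used in the proofs.

### 3.1 Independent Set on One Edge

Let $f(z)=-z_1-z_2+\gamma z_1z_2$ with $\gamma>1$. At $z=(1/\gamma,1/\gamma)$ the gradient vanishes, and changing a single coordinate leaves $f$ unchanged. Rounding down gives the origin, where the slope along $e_1$ is $-1$. The point $p=e_1$ has a smaller value than $z$, and

$$
f(z+t(p-z))-f(z)=-(1-1/\gamma)\,t^2 .
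$$

Thus $z$ is not a local minimizer. At $\gamma=1$ we have $f=(1-z_1)(1-z_2)-1$, which is minimized at $(1,\tfrac12)$. The inequality in Theorem 2.1 must therefore be strict.

### 3.2 A Squared Auxiliary Variable

Let $f(x,y)=x+\gamma(u^2-xu)$, where $u=2y-1$ and $\gamma>2$. The core is $x$, and (C1) and (C2) hold. Since $f=x(1-\gamma u)+\gamma u^2$, the point $(0,\tfrac12)$ is a strict local minimizer. So auxiliary variables may stay fractional.

The interior stationary point $z=\bigl(\tfrac2\gamma,\tfrac12+\tfrac1{2\gamma}\bigr)$ has value $1/\gamma$. It rounds down to the origin, and $f(s,0)=\gamma+s(1+\gamma)$. Every point on this line with a smaller value than $z$ lies outside the box. Nevertheless, $p=(-1,0)$ gives

$$
f(z+t(p-z))-f(z)=-(1+1/\gamma)\,t^2,
$$

which is a descent inside the box for small $t\neq0$.

## 4 Conclusion

The local correctness criterion of Huang et al. follows from one rounding step, a fact about quadratics in one variable, and their repair inequality. As in the original, the guarantee concerns local minimizers. It neither excludes fractional saddle points nor asserts global optimality.

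## Appendix

Appendices A and B prove the main theorem. Appendix C treats real coefficients.

### A Proof of Theorem 2.1

Suppose that $z$ is a local minimizer with $0<z_i<1$ for some $i\in\mathcal C$. Let $v=\lfloor z\rfloor\in\{0,1\}^N$, taken coordinatewise. By (C1), for all $s\in\mathbb R$,

$$
f(v+se_i)=f(v)+s\,(w_i+\gamma k),\qquad k=b_i+\sum_{j\ne i}Q_{ij}v_j. \tag{1}
$$

The slope $w_i+\gamma k$ is nonzero, because $k$ is an integer by (C2) and $0<|w_i|<|\gamma|$. Hence some $p=v+se_i\in\mathbb R^N$ has $f(p)<f(z)$.

The point $p$ agrees with $z$ in every coordinate where $z$ is $0$ or $1$. So $z+t(p-z)$ lies in the box for all small $t$ of either sign, and the quadratic

$$
f(z+t(p-z))-f(z)=\alpha t+\beta t^2
$$

is nonnegative near $t=0$. This forces $\alpha=0$ and $\beta\ge0$. Setting $t=1$ gives $f(p)\ge f(z)$, a contradiction. ∎

### B Proof of Theorem 2.2

Let $z$ be a local minimizer. Its core is binary by Theorem 2.1. If the core were not in $\mathcal F$, then (C3) would give $d\in\mathcal D\cap T(z)$ with

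$$
\langle\nabla f(z),d\rangle=\langle w,d\rangle+\gamma\langle\nabla V(z),d\rangle\le L-\gamma\delta<0.
$$

For small $t>0$, the point $z+td$ would lie in the box and have a smaller value than $z$, a contradiction. ∎

### C Proof of Proposition 2.3

Appendix A uses (C2) and the bound on $\gamma$ only to ensure that the slope in (1) is nonzero. There are finitely many pairs $(i,v)\in\mathcal C\times\{0,1\}^N$. For each pair, the slope $w_i+\gamma k$ vanishes for at most one $\gamma$, since $w_i\ne0$. Outside these finitely many values of $\gamma$, Appendix A gives a binary core. If (C3) holds and also $\gamma>\max\{0,L/\delta\}$, the argument of Appendix B shows that this core lies in $\mathcal F$. ∎
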